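# The Optimal Size of Boltzmann Machines for MAP Problems with Random Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Myllymäki mapped Bayesian networks to two-layer Boltzmann machines with one pattern node per conditional probability, and tested the machines on MAP problems in which half of the variables receive random values. We determine, up to lower-order terms in the exponent, how many weights such problems require. Consider positive networks with $N$ binary variables and at most $k$ parents per variable, with a random half of the variables clamped to uniform values. For any fixed success probability in $(0,1)$, the worst-case number of weights is $\min(N2^k,2^{\gamma N})^{1+o(1)}$, where $\gamma\approx0.811$ is the binary entropy of $1/4$. Deleting pattern nodes from Myllymäki's machine attains this size, and no architecture does better. If the clamped values are sampled from the network itself and $k$ is unrestricted, the optimal exponent is the entropy of $1/3$, about $0.918$. We obtain the exponents for every fixed number of values and every fixed fraction of clamped variables.

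## 1 Introduction

In the *MAP problem*, some variables of a Bayesian network are clamped, and we seek the most probable configuration that agrees with them. Extending a construction for binary variables [13], Myllymäki [12] built a two-layer Boltzmann machine whose states of maximal consensus solve this problem. It has a pattern node for each conditional probability, so up to $Nq^{k+1}$ pattern nodes for $N$ variables with $q$ values and $k$ parents each. In the experiments of [12], half of the variables were given random values. We ask how much smaller a machine can be if it only has to solve most problems of this kind, where the clamped variables are also chosen at random.

Earlier size bounds concern machines that reproduce a whole distribution or objective function. Montúfar and Rauh [11] showed that $O(2^N\log N/N)$ hidden nodes in one layer approximate every distribution on $N$ bits. Anthony, Boros, Crama and Gruber [1] showed that an arbitrary objective function takes $\Theta(2^{N/2})$ hidden nodes if these may be connected to each other. In both settings, counting parameters forces order $2^N$ weights. That count does not apply to a machine that only returns maximizers. Arya, Rahman and Gogate [2] train neural networks to answer MAP queries with arbitrary sets of clamped variables, but we know of no earlier tight size bound for random evidence.

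Our upper bound rests on a fact about arbitrary distributions on $N$ bits. When a random half of the bits is clamped to uniform values, the MAP state lies with probability $1-o(1)$ in a fixed set of $2^{(0.811\ldots+o(1))N}$ configurations. Pattern nodes that match none of these configurations can be deleted. We then construct networks on which no Boltzmann machine, whatever its architecture and real weights, achieves a smaller exponent. For binary variables, half of them clamped, the worst-case numbers of weights are as follows.

| Queries to be solved | Parents per variable | Optimal number of weights |
|---|---|---|
| most, with uniform values | at most $k$ | $\min(N2^k,\,2^{0.811\ldots N})^{1+o(1)}$ |
| most, with values sampled from the network | unrestricted | $2^{(0.918\ldots+o(1))N}$ |
| all | at most $k$ | $(N2^k)^{1+o(1)}$ |

Thus, for uniform evidence, the mapping of [12] has the optimal exponent up to $k\approx0.811N$, and is exponentially too large when $k/N$ stays above this threshold. Succeeding on one percent of the queries takes the same exponent as succeeding on 99 percent. Our results concern the size of the machine, and we make no claim about annealing time.

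## 2 Bayesian networks and random MAP problems

Fix an integer $q\ge2$ and numbers $\delta,p\in(0,1)$. Asymptotic notation refers to $N\to\infty$, and $\log$ has base 2.

A *network* is a Bayesian network on $N$ variables with values in $\mathbb Z_q$ and strictly positive conditional probabilities. It defines a distribution $\mathcal P$ on $\Omega=\mathbb Z_q^N$. Every positive distribution arises from a network with at most $N-1$ parents per variable.

A *query* $e=(T,z_T)$ clamps a set $T$ of $n=\lfloor\delta N\rfloor$ variables to values $z_T$. The other variables are *free*. A *MAP state* of $e$ maximizes $\mathcal P(x)$ subject to $x_T=z_T$.

**Definition 2.1** We consider three regimes. In the first two, $T$ is a uniformly random $n$-set, independent of $z$.

- **U** (uniform): $z$ is uniform on $\Omega$, and $(T,z_T)$ must be solved with probability at least $p$.
- **S** (sampled): $z$ is drawn from $\mathcal P$, and $(T,z_T)$ must be solved with probability at least $p$.
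- **A** (all): every query must be solved.

Let $|x|$ denote the number of nonzero entries of a vector $x$, and put
$$h(t)=-t\log t-(1-t)\log(1-t)+t\log(q-1).$$
We use the standard estimate
$$\log\left[\binom vw(q-1)^w\right]=v\,h(w/v)+O(\log(v+1)).\tag{1}$$
The function $h$ increases up to $\theta_U=1-1/q$, where it equals $\log q$, and decreases afterwards.

Let $\theta_A=\min(1,\theta_U/\delta)$. On $[\theta_U,\theta_A]$, the difference $h(\theta)-h(\delta\theta)$ is strictly decreasing and starts positive. Let $\theta_S$ be the largest point of this interval at which it is nonnegative. Then $\theta_S>\theta_U$, and either $\theta_S=\theta_A$ or $h(\theta_S)=h(\delta\theta_S)$. Our exponents are
$$\gamma_X=h(\delta\theta_X),\qquad X\in\{U,S,A\}.\tag{2}$$
For $q=2$ and $\delta=1/2$, they equal $h(1/4)$, $h(1/3)$ and $1$.

## 3 Boltzmann machines

A *machine* has binary nodes: one *feature node* for each value of each variable, and any number of hidden nodes. The *consensus* of a state $s$ is $C(s)=\sum_{i\le j}w_{ij}s_is_j$, where the $w_{ij}$ are real and the $w_{ii}$ are the biases. Any two nodes may be connected. The *size* of the machine is the number of nonzero $w_{ij}$.

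A state *encodes* $x\in\Omega$ if, for each variable $i$, the feature node of $x_i$ is on and the other feature nodes of $i$ are off. A query clamps the feature nodes of the variables in $T$ accordingly.

**Definition 3.1** A machine *solves* a query if every state of maximal consensus, subject to the clamping, encodes a MAP state. For $0\le k<N$, let $W_X(N,k)$ be the least $W$ such that every network with $N$ variables and at most $k$ parents per variable has a machine of size at most $W$ that meets the requirement of regime $X$.

We recall the machine of [12]. The *clique* of a variable consists of the variable and its parents. Each conditional probability $p_j$ belongs to an assignment of values to a clique, say of $v$ variables. Let $\lambda_j=\ln p_j+\lambda^*$, where the constant $\lambda^*$ makes all $\lambda_j$ positive. A hidden *pattern node* is joined with weight $\lambda_j$ to the $v$ feature nodes of this assignment, and with weight $-\lambda_j$ to the other feature nodes of the clique. Its bias, in our sign convention, is $-(v-1)\lambda_j$.

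The net input of this node is $\lambda_j$ if the feature nodes of the clique display exactly its assignment, and is at most zero otherwise. For given feature nodes, the best consensus is therefore the sum of the $\lambda_j$ over the displayed assignments.

**Lemma 3.2** Let $B\subseteq\Omega$, and delete every pattern node whose assignment agrees with no member of $B$. The remaining machine has at most $\min(Nq^{k+1},N|B|)$ pattern nodes, and solves every query that has a MAP state in $B$.

**Proof:** Each configuration agrees with exactly $N$ assignments, one per clique. This gives the count.

Consider any state that respects the clamping. Choose $x\in\Omega$ that agrees with it on every variable having exactly one active feature node. Then $x$ agrees with the query and with every displayed assignment, so the consensus is at most $\ln\mathcal P(x)+N\lambda^*$. If the state does not encode $x$, some clique displays no assignment, and the inequality is strict.

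A MAP state $x^*\in B$ retains all its pattern nodes, so the value $\ln\mathcal P(x^*)+N\lambda^*$ is attained. Hence every maximizer encodes a MAP state. □

## 4 Solving MAP problems by pruned Boltzmann machines

Suppose first that the variables are independent and each has 0 as its unique most probable value. The MAP state of a uniform query then has about $\delta\theta_UN$ nonzero entries, so it is spread over about $2^{\gamma_UN}$ configurations. We show that no distribution has a larger exponent.

Order $\Omega$ by probability, breaking ties arbitrarily. The *top* of a query is the highest configuration that agrees with it, and is a MAP state. A set $B$ *misses* the query if it does not contain the top.

We count subcubes by their tops, as Kalai [8] counted the faces of a simple polytope. We also use Lovász's form of the Kruskal–Katona theorem ([10, Ex. 13.31(b)]; see also [9]): if a family of $d$-sets has $\binom yd$ members for a real $y\ge d$, and $d'\le d$, then at least $\binom y{d'}$ sets of size $d'$ are contained in members of the family.

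**Lemma 4.1** Let $0\le j\le n\le t\le N$ be integers. For every order on $\Omega$ there is a set $B$ with
$$|B|\le K:=q^t\binom Nj\Big/\binom tj$$
that misses at most a fraction $q^{t-n}\binom nj\big/\binom tj$ of the queries. If $j=n$, it misses none.

**Proof:** For $x\in\Omega$, let $\mathcal F_x$ consist of the sets $F$ of variables such that $x$ is highest among the configurations that agree with $x$ outside $F$. This family is closed under taking subsets. Let $c_i(x)$ be its number of $i$-sets. Every subcube with $i$ free variables has exactly one highest element, so
$$\sum_x c_i(x)=\binom Ni q^{N-i}.\tag{3}$$

Put $d=N-n\ge1$ and $d'=N-t\le d$. The number of queries with top $x$ is $c_d(x)$. When this number is positive, write it as $\binom{y_x}d$ with $y_x\ge d$. By Lovász's theorem, $c_{d'}(x)\ge\binom{y_x}{d'}$. Define
$$B=\{x: c_d(x)>0\text{ and }y_x\ge N-j\}.$$
For $j=n$, this set contains every top. By (3),
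$$|B|\le\binom N{d'}q^t\Big/\binom{N-j}{d'}=K.$$

The ratio $\binom yd/\binom y{d'}$ is a positive constant times $\prod_{i=d'}^{d-1}(y-i)$, so it is nondecreasing for $y\ge d$. Thus each $x\notin B$ satisfies
$$c_d(x)\le c_{d'}(x)\binom{N-j}d\Big/\binom{N-j}{d'}.$$
Summing and using (3) again, we find that at most $K\binom{N-j}d$ queries are missed. There are $\binom Ndq^n$ queries in all, and $\binom{N-j}d/\binom Nd=\binom nj/\binom Nj$. This gives the stated fraction. □

For a fixed $\theta\in[\theta_U,\theta_A]$, we may take $j=\lfloor\theta n\rfloor$ and $t=\lfloor\theta n/\theta_U\rfloor$. Then $j/t\to\theta_U$, so $\binom tj(q-1)^j=q^t2^{o(N)}$ by (1). Applying (1) to the other binomial coefficients, we obtain a set $B_\theta$ with
$$|B_\theta|\le2^{h(\delta\theta)N+o(N)},\qquad \Pr_U[B_\theta\text{ misses }e]\le2^{-\delta(\log q-h(\theta))N+o(N)}.\tag{4}$$
The error terms do not depend on $\mathcal P$.

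**Proposition 4.2** For every network and every regime $X$, there is a set of at most $2^{(\gamma_X+o(1))N}$ configurations that misses a query with probability $o(1)$ if $X\in\{U,S\}$, and misses no query if $X=A$. The error terms do not depend on the network.

**Proof:** In regime U, apply (4) with $\theta>\theta_U$, and let $\theta$ tend to $\theta_U$ sufficiently slowly. In regime A, if $\theta_A=1$, take $B_1$, for which $j=n$. Otherwise $\gamma_A=\log q$, and we take $\Omega$. This also settles regime S when $\theta_S=\theta_A$.

In the remaining case, put $\gamma=\gamma_S=h(\theta_S)=h(\delta\theta_S)$. Fix $\eta>0$ and let
$$B'=\{x:\mathcal P(x)\ge2^{-(\gamma+\eta)N}\}.$$
The set $B'\cup B_{\theta_S}$ has at most $2^{(\gamma+\eta+o(1))N}$ elements. If the sample $z$ lies in $B'$, then so does the top of $(T,z_T)$, which is at least as probable as $z$.

For $z\notin B'$, we compare the query with a uniform one. The comparison is a pointwise analogue of Shearer's entropy inequality [5]. Define
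$$R_i(z)=\Big(1-\frac1N\Big)\mathcal P(z_i\mid z_1,\dots,z_{i-1})+\frac1{qN},$$
$$R(z)=\prod_iR_i(z),\qquad R_T(z)=q^{-n}\prod_{i\notin T}R_i(z).$$
Generating the coordinates in order shows that $R$ and $R_T$ are distributions, and that $z_T$ is uniform under $R_T$. Since $(1-1/N)^N\ge1/4$ for $N\ge2$,
$$\mathcal P(z)\le4R(z)=4\cdot2^{\Lambda(T,z)}R_T(z),\qquad\Lambda(T,z)=\sum_{i\in T}\log(qR_i(z)).\tag{5}$$

The samples with $R(z)>N\mathcal P(z)$ have total $\mathcal P$-probability at most $1/N$, and we discard them. For every other $z\notin B'$,
$$\mathbb E_T\Lambda(T,z)=\frac nN\log(q^NR(z))\le n(\log q-\gamma-\eta)+\log N.$$
By Hoeffding's inequality [7], a sum of $n$ terms drawn without replacement from numbers in an interval of length $D$ exceeds its mean by $u$ with probability at most $\exp(-2u^2/(nD^2))$. Here $D=\log(qN)$. Thus $\Lambda$ exceeds its mean by $N^{2/3}$ with probability $o(1)$, and we discard these pairs $(T,z)$ too.

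By (5), the remaining pairs with $z\notin B'$ satisfy
$$\mathcal P(z)\le2^{\delta(\log q-\gamma-\eta)N+o(N)}R_T(z).$$
Sum over those whose query is missed by $B_{\theta_S}$, and average over $T$. Since $z_T$ is uniform under $R_T$, (4) bounds the result by $2^{-\delta\eta N+o(N)}$. Finally, let $\eta$ tend to zero sufficiently slowly. □

## 5 Lower bounds for arbitrary Boltzmann machines

We first limit the number of ways in which small machines can answer a list of queries. The proof adapts Chow's argument for threshold functions [4]. Elizalde and Woods [6] give a related bound for graphical models with a fixed number of parameters.

Hidden nodes without nonzero weights or bias are irrelevant, so we may assume that a machine of size at most $W$ has exactly $2W$ hidden nodes. Fix an order on its states. The *response* to a query is the first state of maximal consensus subject to the clamping.

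**Lemma 5.1** On a fixed list of $L$ queries, the machines of size at most $W$ produce at most $\big((qN+2W)^2(L+1)\big)^W$ lists of responses.

**Proof:** There are at most $(qN+2W)^{2W}$ ways to choose $W$ pairs $i\le j$ that are allowed nonzero weights. Fix one choice, and write $C(s)=w\cdot\phi(s)$ with $\phi(s)\in\{0,1\}^W$.

Suppose that weights $w,w'$ give responses $s^1,\dots,s^L$ and $\tilde s^1,\dots,\tilde s^L$ with $\sum_l\phi(s^l)=\sum_l\phi(\tilde s^l)$. The numbers $w\cdot(\phi(s^l)-\phi(\tilde s^l))$ are nonnegative and sum to zero. Hence each $\tilde s^l$ is also a maximizer for $w$. By symmetry, each $s^l$ is a maximizer for $w'$. Both are first maximizers, so $s^l=\tilde s^l$. The responses are therefore determined by a vector in $\{0,\dots,L\}^W$. □

Our hard networks store a table in $\ell=\lceil N/\log N\rceil$ variables, called *labels*.

**Definition 5.2** A *lookup family* of capacity $M\ge1$ consists, for each large $N$, of a finite set $\mathcal A$ of addresses and a network $\mathcal P_\beta$ for each table $\beta:\mathcal A\to\mathbb Z_q^\ell$. It comes with a distribution $\nu$ on queries, a set of *regular* queries, and an address $\alpha(e)$ for each query, none of which depends on $\beta$. We require:

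1. Under $\nu$, the set $T$ is uniform, and the query is regular with probability $1-o(1)$.
2. A regular query $e$ has a unique MAP state under $\mathcal P_\beta$, in which each free label $i$ has the value $\beta(\alpha(e))_i$.
3. For every address $a$, we have $\nu(e\text{ is regular and }\alpha(e)=a)\le1/M$.

**Lemma 5.3** A lookup family contains a network for which every machine that solves a $\nu$-random query with probability at least $p$ has size at least $(NM)^{1-o(1)}$.

**Proof:** By Chebyshev's inequality, at least $(1-\delta)\ell/2$ labels are free with probability $1-o(1)$. We add this condition to regularity.

Suppose that each $\mathcal P_\beta$ has a machine of size at most $W$ with success probability at least $p$. Draw $L=\lceil pM/4\rceil$ independent queries from $\nu$. Call a position *new* if its query is regular and no earlier regular query has the same address. For large $N$ and each $\beta$, a given position is new and solved with probability at least
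$$p-p/2-(L-1)/M\ge p/4.$$
We can therefore fix a list on which the number of new solved positions, averaged over $\beta$, is at least $pL/4$. For at least a fraction $p/8$ of the tables, this number is at least $pL/8$.

For such a table, the responses and the set of new solved positions determine at least $(1-\delta)p\ell L/16$ entries of $\beta$, by condition 2. There are at most $2^L$ sets of positions, so Lemma 5.1 gives
$$p/8\le\big((qN+2W)^2(L+1)\big)^W\,2^L\,q^{-(1-\delta)p\ell L/16}.$$
Since $\ell\to\infty$, it follows that $W\log\big((qN+2W)^2(L+1)\big)\ge c\ell M$ for a constant $c>0$. Either $W>NM$, or the logarithm is $O(\log(NM))$. Both cases give the claim. □

To build lookup families, we give a variable $i$ a *preferred value*, which is a function of its parents, and a *strength* $\varepsilon_i>0$. The preferred value has conditional probability $e^{\varepsilon_i}/(e^{\varepsilon_i}+q-1)$, and every other value has probability $1/(e^{\varepsilon_i}+q-1)$. Up to a constant, the variable contributes $\varepsilon_i$ to $\ln\mathcal P$ if it takes its preferred value, and zero otherwise.

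A label can read only $k$ variables, and by Section 4 the MAP state carries only about $\gamma_X$ bits per variable on average. The next construction gathers the randomness of more variables into $k$ of them, so that the address has nearly full entropy.

**Proposition 5.4** For $X\in\{U,A\}$ and every sequence $k=k(N)$,
$$W_X(N,k)\ge\min(Nq^k,2^{\gamma_XN})^{1-o(1)}.$$

**Proof:** Write $\theta=\theta_X$ and $\gamma=\gamma_X$, and let
$$k'=\min\big(k,\lfloor\gamma(N-\ell)/\log q\rfloor\big).$$
By Lemma 5.3, it suffices to construct a lookup family with at most $k'$ parents per variable and $NM\ge(Nq^{k'})^{1-o(1)}$, where $\nu$ must be uniform if $X=U$. Assume for now that $k'>\sqrt{\log N}$.

*The networks.* Put
$$G=\lceil(\log q)/\gamma\rceil,\qquad b=\lfloor k'/G\rfloor,\qquad r=\lfloor b(\log q-\gamma)/\gamma\rfloor.$$
Form $G$ groups, each with a block of $r$ *root variables* and a block of $b$ *address variables*. They use at most $k'(\log q)/\gamma\le N-\ell$ variables. Add $\ell$ labels, and leave the remaining variables isolated. The preferred values are as follows.

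- Roots and isolated variables prefer 0.
- The address block of a group prefers $g(u)$, where $u$ is the value of its root block. The map $g:\mathbb Z_q^r\to\mathbb Z_q^b$ is chosen below.
- The labels prefer $\beta(a)$, where $a$ is the value of all $Gb$ address variables.

Since $r\le Gb\le k'$, no variable has more than $k'$ parents. Number the variables with parents before children, and take $\varepsilon_i=2^{-i}/N$.

The unique MAP state of a query is found by giving the free variables their preferred values in order, as in the forward sweep for CP-nets [3]. Indeed, any other completion loses $\varepsilon_i$ at the first variable $i$ where it differs, and later regains at most $\sum_{j>i}\varepsilon_j<\varepsilon_i$. Let $\alpha(e)$ be the value of the address variables in the MAP state. It does not depend on $\beta$, and condition 2 holds.

*The queries.* Choose $T$ uniformly, and define a vector $y$ on the variables other than the labels. Outside $T$ it is zero. On $T$, its entries are independent, each being a uniform nonzero value with probability $\theta$ and zero otherwise. In order, set $x_i$ to its preferred value plus $y_i$. Clamp the variables in $T$ to these values, giving clamped labels independent uniform values.

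This defines $\nu$. If $X=U$, the entries of $y$ on $T$ are uniform, so $\nu$ is uniform. Outside the labels, the MAP state is $x$. In particular, the query determines $y$. The distribution of $y$ does not depend on $g$.

Let $Y_v$ be the set of $u\in\mathbb Z_q^v$ with $\big||u|-\delta\theta v\big|\le v^{2/3}$. Call a query regular if $y$ lies in $Y_r$ on every root block and in $Y_b$ on every address block. On a block of size $v$, the number of nonzero entries of $y$ has mean $\delta\theta v+O(1)$. Its variance is at most $v$, since the indicators are negatively correlated. Here $b\to\infty$, and either $r=0$ or $r\to\infty$. Chebyshev's inequality gives condition 1.

*The capacity.* Given the number of nonzero entries in each block, the restriction of $y$ to the blocks is uniform by symmetry. We have $\gamma(r+b)=b\log q-O(1)$. By (1), each regular value of this restriction has probability at most $q^{-Gb+o(b)}$. Also by (1),
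$$\mu:=|Y_r||Y_b|q^{-b}\le q^{o(b)}.$$

For $w\in\mathbb Z_q^b$, let $Z_w$ count the pairs $(u,v)\in Y_r\times Y_b$ with $g(u)+v=w$. If $g$ is a uniformly random map, $Z_w$ is binomial with mean $\mu$, so $\mathbb E\sum_w2^{Z_w}\le q^be^\mu$. We can therefore fix $g$ with
$$\max_wZ_w\le b\log q+2\mu\le q^{o(b)}.$$
Since $G$ is constant, each address arises from at most $q^{o(b)}$ regular values of the restriction of $y$. Condition 3 follows with $M=q^{k'-o(k')}$.

If $k'\le\sqrt{\log N}$, use the same construction without groups. There is one address, every query is regular, and $M=1$. This suffices because $q^{k'}=N^{o(1)}$. □

Sampled evidence can be harder than uniform evidence, because the most probable configurations may carry almost no mass and lie far from a typical sample.

**Proposition 5.5** $W_S(N,N-1)\ge2^{(\gamma_S-o(1))N}$.

**Proof:** Fix $\theta\in(\theta_U,\theta_S)$. Then $\delta\theta<\theta_U$ and $h(\delta\theta)<h(\theta)$, so we can choose $\sigma\in(\delta\theta,\theta_U)$ with $h(\sigma)<h(\theta)$. Let $N'=N-\ell$, and give the first $N'$ variables the distribution proportional to
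$$f(u)=\begin{cases}2-|u|/N&\text{if }|u|\le\sigma N',\\ 1&\text{if }|u|=\lfloor\theta N'\rfloor,\\ q^{-N}&\text{otherwise.}\end{cases}$$
The labels have these variables as parents and prefer $\beta(u)$, each with strength $N^{-3}$.

By (1), the sphere $|u|=\lfloor\theta N'\rfloor$ has probability $1-o(1)$. Given $u$, the labels are within total variation distance $o(1)$ of uniform. Let $\nu$ be the query distribution obtained from a uniform $T$, a uniform point of the sphere, and independent uniform labels. Uniformly in $\beta$, it is within distance $o(1)$ of the query distribution of regime S.

Let $\alpha(e)\in\mathbb Z_q^{N'}$ have the clamped values on $T$ and zeros elsewhere. Under $\nu$, the number $|\alpha(e)|$ is hypergeometric with mean $\delta\theta N'+O(1)$. Call $e$ regular if this number is within $N^{2/3}$ of $\delta\theta N'$. Condition 1 follows from Chebyshev's inequality. Given $|\alpha(e)|$, the address is uniform, so (1) gives condition 3 with $M=2^{h(\delta\theta)N-o(N)}$.

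For a regular query and large $N$, we have $|\alpha(e)|\le\sigma N'$. Any other completion $u$ of the first $N'$ variables has more nonzero entries, so $f(u)\le f(\alpha(e))-1/N$. It loses at least $1/(2N)$ in $\ln f$, whereas the labels can contribute at most $\ell N^{-3}<1/(2N)$. Hence the MAP state has $u=\alpha(e)$, and its free labels take their preferred values. This is condition 2.

A machine that succeeds with probability $p$ in regime S succeeds with probability at least $p/2$ under $\nu$. Apply Lemma 5.3 with $p/2$, and let $\theta$ tend to $\theta_S$. □

We can now state the full result.

**Theorem 5.6** Fix $q\ge2$ and $\delta,p\in(0,1)$, and define the exponents by (2). For positive networks, uniformly in $0\le k<N$,
$$W_X(N,k)=\min\big(Nq^k,\,2^{\gamma_XN}\big)^{1+o(1)}\qquad\text{for }X\in\{U,A\}.$$
With no restriction on the number of parents,
$$W_S(N,N-1)=2^{(\gamma_S+o(1))N}.$$
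These sizes are attained by deleting pattern nodes from the machine of [12]. In regimes U and S, the pruned machine succeeds with probability $1-o(1)$.

**Proof:** Apply Lemma 3.2 to the sets of Proposition 4.2. A pattern node accounts for at most $q(k+1)+1$ weights and biases, which gives the upper bounds. The lower bounds are Propositions 5.4 and 5.5. □

A two-layer machine with $H$ pattern nodes has size at most $(qN+1)(H+1)$. When $k/\log N\to\infty$, the same formulas therefore give the optimal number of pattern nodes.

## 6 Conclusion and future work

We found the optimal worst-case exponent for the size of a Boltzmann machine that solves MAP problems with a fixed fraction of the variables clamped. For uniform evidence, one pattern node per conditional probability is optimal in the exponent until the tables have about $2^{\gamma_UN}$ entries. Beyond that point the required size saturates, and pruning is enough to reach it. The savings thus occur only for very dense networks. The retained nodes can be found by enumerating the queries, and we do not claim a faster method.

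For sampled evidence, the dependence on $k$ is only partly determined. The networks of Proposition 5.4 have probabilities within a factor $e^{1/N}$ of uniform, so their lower bound for regime U also holds in regime S. Hence $W_S(N,k)=(Nq^k)^{1+o(1)}$ whenever $q^k\le2^{\gamma_UN}$. The exact exponent between this range and unrestricted $k$ remains open. So does the effect of pruning on the time that annealing needs to reach a state of maximal consensus.
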